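# The Exact Relaxation Threshold of a Projection Scheme for Maximal Monotone Operators in Smooth Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection scheme with errors of Wei and Zhou is studied without weak sequential continuity of the duality mapping. Let its relaxation parameters satisfy $\limsup\alpha_n<1$. We prove that it converges in every smooth uniformly convex space, for all maximal monotone operators with a zero and all admissible errors and step sizes, if and only if $\alpha_n\to0$. Otherwise every infinite-dimensional superreflexive space has an equivalent uniformly convex, Fréchet differentiable norm in which, for some Lipschitz convex function and admissible data, the iterates converge weakly to a point that is not a minimizer. If $\liminf\alpha_n>0$, this happens without errors. On $\ell_2$ the norm can be $C^\infty$ and arbitrarily close to the Hilbert norm.

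**Keywords** generalized projection; maximal monotone operator; relaxation; renorming.

**MR(2020) Subject Classification** 47H05; 47J25; 46B03

## 1. Introduction and preliminaries

Projecting the initial point onto two half-spaces forces proximal iterations to converge strongly in Hilbert space [1]. The Banach space versions of Kamimura and Takahashi [2] and, with relaxation, of Matsushita and Takahashi [3] assume uniform convexity and uniform smoothness. The Bregman versions for monotone operators [4, 5] assume gradients that are uniformly continuous on bounded sets. Smoothness and uniform convexity suffice in [6], but that method uses metric projections and a different resolvent.

Wei and Zhou [7] work in a smooth uniformly convex space and assume instead that the duality mapping and its inverse are weakly sequentially continuous. Their Theorem 2.1 has $\liminf\alpha_n>0$, while their Theorem 2.2 has $\alpha_n\to0$. We show that the continuity assumption cannot be deleted from the first theorem, even for one subdifferential and a $C^\infty$ norm close to a Hilbert norm. It can be deleted from the second, and $\alpha_n\to0$ is the exact dividing line when $\limsup\alpha_n<1$. We know of no earlier example of this failure.

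Let $E$ be a real smooth uniformly convex Banach space with normalized duality mapping $J$. Let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$. Put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad Q_r^A=(J+rA)^{-1}J.$$
For a nonempty closed convex set $C$, the minimizer of $\varphi(\cdot,x)$ on $C$ is denoted by $Q_Cx$.

**Lemma 1.1** [8, 9] *$J$ is a norm-to-weak continuous bijection. On bounded sets, $J^{-1}$ is uniformly continuous and $\|\cdot\|^2$ is uniformly convex. If the norm is uniformly Gâteaux differentiable, then $J$ is uniformly norm-to-weak continuous on bounded sets.*

**Lemma 1.2** [2, 7] (i) *If $\varphi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

(ii) *A point $x'\in C$ equals $Q_Cx$ if and only if $\langle z-x',Jx'-Jx\rangle\ge0$ for all $z\in C$. In that case $\varphi(z,x')+\varphi(x',x)\le\varphi(z,x)$ for $z\in C$.*

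(iii) *If $p\in A^{-1}0$, then $\varphi(p,Q_r^Ax)\le\varphi(p,x)$.*

## 2. Main results

For $\alpha_n,\beta_n\in[0,1]$ put $b_n=(1-\alpha_n)\beta_n$ and $c_n=(1-\alpha_n)(1-\beta_n)$. The scheme of [7], started at $x_0\in E$, is
$$\begin{cases}
y_n=Q^A_{r_n}x_n,\\
Jz_n=\alpha_nJx_n+b_nJy_n+c_nJe_n,\\
H_n=\{v:\varphi(v,z_n)\le(1-c_n)\varphi(v,x_n)+c_n\varphi(v,e_n)\},\\
W_n=\{v:\langle v-x_n,Jx_n-Jx_0\rangle\ge0\},\\
x_{n+1}=Q_{H_n\cap W_n}x_0.
\end{cases}\tag{2.1}$$
We call the data $(\beta_n,r_n,e_n)$ *admissible* if $\beta_n\to1$, $\inf r_n>0$ and $\{e_n\}$ is bounded. The choice $\beta_n\equiv1$ means that there are no errors. We always assume $\limsup\alpha_n<1$. Some such restriction is needed, although it is not stated in [7, Theorem 2.1], since $\alpha_n\equiv1$ gives $x_n\equiv x_0$.

Our first lemma prescribes the duality mapping along a sequence. It uses the familiar device of a Minkowski functional of a locally finite sum [10].

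**Lemma 2.1** *Let $(\mathcal X,|\cdot|)$ be uniformly convex with Fréchet differentiable norm, and let $0<\theta<1<K_0$. Let $p_i\in\mathcal X$ and $\zeta_i\in\mathcal X^*$, $i\ge1$, satisfy $\langle p_i,\zeta_i\rangle=1$, $\langle p_i,\zeta_j\rangle\ge0$, and:*

(a) *$\sup|p_i|<1$, $\sup|\zeta_i|<K_0$, and all weak cluster points of $\{\zeta_i\}$ have norm at most $\theta$;*

(b) *there are $c,\varepsilon_j>0$ with $1-\langle p_i,\zeta_j\rangle\ge c|p_i-p_j|^2+\varepsilon_j$ for $i\ne j$.*

*Then there is a uniformly convex, Fréchet differentiable norm with $|\cdot|\le\|\cdot\|\le K_0|\cdot|$ such that $Jp_i=\zeta_i$ for all $i$, and $\|\cdot\|=|\cdot|$ on the open set*
$$O=\{v:\sup_i|\langle v,\zeta_i\rangle|<\theta|v|\}.$$
*If $\mathcal X$ is a Hilbert space, this norm is $C^\infty$ off the origin and has modulus of convexity of power type 2.*

**Proof** Choose $\theta'<1$ and $0<\kappa\le c$ such that $\theta'$ exceeds each of
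$$\sup|p_i|,\qquad 1/K_0,\qquad\theta+4\kappa,\qquad\sup|\zeta_i|/K_0+4\kappa.$$
Take nondecreasing convex $C^\infty$ functions $\chi_j$ with $\chi_j(1)=1$. We require $\chi_0$ to vanish on $(-\infty,\theta'^2]$, and $\chi_j$ to vanish on $(-\infty,\max\{\theta',1-\varepsilon_j\}]$ for $j\ge1$. Put
$$F_j(v)=\langle v,\zeta_j\rangle+\kappa|v-p_j|^2,\qquad
\Phi(v)=\chi_0(|v|^2)+\sum_{j\ge1}\big[\chi_j(F_j(v))+\chi_j(F_j(-v))\big].$$
For $|v|\le1$, condition (a) gives $\limsup_jF_j(\pm v)<\theta'$. The $F_j$ are equi-Lipschitz on bounded sets, so the sum is locally finite near every such $v$. Hence $\Phi$ is $C^1$ there, and $C^\infty$ in the Hilbert case.

The function $\Phi$ is even and convex. It vanishes for $|v|\le1/K_0$ and is at least 1 for $|v|=1$. Thus $\{\Phi\le1\}$ is the unit ball of a norm with the stated bounds. On its sphere, $\Phi=1$ and $\langle v,\Phi'(v)\rangle\ge1$. The implicit function theorem gives the stated smoothness, and $Jv=\Phi'(v)/\langle v,\Phi'(v)\rangle$ on the sphere.

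At $p_i$, every term except $\chi_i(F_i(p_i))=1$ vanishes together with its derivative. Since $F_i'(p_i)=\zeta_i$, we get $Jp_i=\zeta_i$. If $v\in O$ and $|v|=1$, then $\Phi(v)=\chi_0(1)=1$.

Finally let $\|x\|,\|y\|\le1$, $|x-y|\ge t$ and $w=(x+y)/2$. By Lemma 1.1 there is $d(t)>0$ such that each of the functions $F=|\cdot|^2$ and $F=F_j(\pm\,\cdot)$ satisfies
$$F(w)\le\tfrac12F(x)+\tfrac12F(y)-\kappa d(t).$$
In the Hilbert case $d(t)=t^2/4$. By the equi-Lipschitz property, $F((1+s)w)\le\frac12F(x)+\frac12F(y)$ for all these $F$, where $s$ is a fixed positive multiple of $d(t)$. Therefore $\Phi((1+s)w)\le1$, that is, $\|w\|\le1/(1+s)$. □

**Theorem 2.1** *Let $(\mathcal X,|\cdot|)=\mathbb R^4\oplus_2\mathcal Y$, where $\mathcal Y$ is infinite-dimensional and uniformly convex with Fréchet differentiable norm. Let $0<\varepsilon\le1$ and $0<\limsup\alpha_n<1$. Then there are a uniformly convex, Fréchet differentiable norm with $|\cdot|\le\|\cdot\|\le(1+\varepsilon)|\cdot|$, a Lipschitz convex function $\psi$ attaining its minimum, a point $x_0$ and admissible data with the following property.*

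*For $E=(\mathcal X,\|\cdot\|)$ and $A=\partial\psi$, the sequence (2.1) converges weakly to a point outside $A^{-1}0$ and has no norm-convergent subsequence. Moreover:*

(i) *If $\liminf\alpha_n>0$, the sequences $\beta_n\to1$ and $r_n$ with $\inf r_n>0$ may be prescribed arbitrarily in advance. In particular, one may take $\beta_n\equiv1$.*

(ii) *If $\mathcal Y$ is a Hilbert space, the norm is $C^\infty$ off the origin and has modulus of convexity of power type 2.*

**Proof** The iterates will follow a weakly null path of circular arcs, a device familiar from Hundal's example [11]. The norm will keep $z_n$ close to $x_n$ while $y_n$ stays far away. We proceed in five steps.

**Step 1. The constants.**

If $\liminf\alpha_n>0$, use the prescribed $\beta_n,r_n$. Otherwise put $\beta_n=r_n=1$ provisionally; some of these values will be changed in Step 5. Choose $\mu\in(0,1/2]$ such that $b_n\ge\mu$ for large $n$ and $I=\{n:b_n\le1-\mu\}$ is infinite. In case (i), choose it so that $I$ is cofinite. Put $M=4/\mu$ and $r=\inf r_n$, and fix $\vartheta\in(1/2,1)$ with $\vartheta^2>1-\mu/2$.

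The reflexive space $\mathcal Y$ has a bounded biorthogonal system in which both the vectors and the functionals are weakly null. Indeed, take a normalized basic sequence, extend its coefficient functionals, pass to a subsequence on which they converge weakly, and subtract their limit. Split this system into $(f_l,f_l^*)_{l\ge2}$ and $(h_l,h_l^*)_{l\ge2}$. Identify $\mathbb R^4$ with its dual, and let $\mathbf i,\mathbf j,f_1=f_1^*,h_1=h_1^*$ be an orthonormal basis of it. Let $K/2$ bound the norms of all these vectors and functionals, and put $\delta=\varepsilon/(2K)$.

Fix a small $\gamma\in(0,1/(5M)]$. The required smallness depends only on $M,K,\delta$ and is specified in Step 3.

Let $\Pi_n=\prod_{j<n}(1-b_j/2)$. The positive sequence $\vartheta^{-2n}\Pi_n/r_n$ tends to zero, so it attains a new minimum infinitely often. Thus there are arbitrarily large $m$ with
$$\Pi_n/r_n\ge\vartheta^{-2}\Pi_m/r_m\qquad(n<m).$$
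For such an $m$ define
$$\tau=\frac{4\gamma}{b_m},\qquad\omega^2=2\gamma+\vartheta\tau\Big(\frac1{\Pi_m}-1\Big),\qquad q=\frac{\omega^2}{\omega^2+2\delta^2}.$$
Since $\omega\to\infty$ as $m\to\infty$, we can fix $m$ so that
$$b_n\ge\mu\ \ (n\ge m),\qquad\omega^2>8M,\qquad q\ge2\vartheta-\vartheta^2,$$
and so that, in case (i), $I$ contains every $n>m$. Note that $4\gamma\le\tau\le M\gamma$. Put
$$\kappa_m=\frac{q\tau}{r_m\omega^2},\qquad\kappa_n=\frac{\vartheta\tau\Pi_n}{\Pi_mr_n\omega^2}\ge\frac{\kappa_m}{\vartheta}\quad(n<m),$$
$$T=\min\Big\{\frac\gamma{16\omega},\frac{r\kappa_m}M\Big\},\qquad\eta=\frac{\mu T}{48},\qquad\sigma=\frac\eta{24},\qquad\sigma_k=\frac\sigma k.$$
List $I\cap(m,\infty)$ as $n_1<n_2<\cdots$, and put $t_k=b_{n_k}\in[\mu,1-\mu]$.

**Step 2. The vectors.**

Let $\Gamma(t)$, $t\ge0$, be the unit-speed path in $\ell_2$ that runs along quarter circles from each unit coordinate vector to the next. For $k,l\ge1$ define
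$$g_k=\sum_j\Gamma_j(\sigma\log k)h_j,\qquad g_k^*=\sum_j\Gamma_j(\sigma\log k)h_j^*,\qquad G_{kl}=1-\langle g_k,g_l^*\rangle.$$
These sums have at most two terms. Both sequences are weakly null and bounded by $K$, and $g_1=g_1^*=h_1$. Since $G_{kl}=\frac12\|\Gamma(\sigma\log k)-\Gamma(\sigma\log l)\|_2^2$, we have
$$0\le G_{kl}\le1,\qquad|g_k-g_l|^2\le2K^2G_{kl},\qquad G_{k,k+1}\le\sigma_k^2/2\le\sigma_{k+1}.$$
Set
$$u_0=\omega\mathbf j,\qquad x_0=\mathbf i-u_0,\qquad u_*=u_0+\gamma x_0,$$
$$u_k=u_0+\delta(g_k^*+f_k^*),\qquad\xi_k=x_0+u_k\quad(k\ge1).$$

For every $k\ge1$ we define four vectors $X_k,Z_k,V_k,Y_k$ of the form
$$P=\mathbf i+\gamma a(\mathbf i+\mathbf j/\omega)+\frac\gamma\delta\Big(g+\sum_l\nu_lf_l\Big).$$
Here $g=g_k$ for the first three and $g=0$ for $Y_k$. Such a vector satisfies
$$\langle P,x_0\rangle=1,\qquad\langle P,u_0\rangle=\gamma a,\qquad\langle P,u_*\rangle=\gamma(a+1),$$
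$$P[l]:=\langle P,u_l\rangle/\gamma=a+\langle g,g_l^*\rangle+\nu_l\quad(l\ge1).$$
The coefficients $\nu_l$ vanish except at the exceptional indices in the table, where the displayed values determine them. For $X_1$ the condition at index 0 is omitted. The table also assigns to $P$ a functional $P^*$ and a weight $\rho$.

| $P$ | $a$ | general $P[l]$ | exceptions | $P^*$ | $\rho$ |
|---|---|---|---|---|---|
| $X_k$ | $-1-\sigma_k$ | $-G_{kl}-\sigma_k$ | $P[k-1]=P[k]=0$ | $\xi_k$ | $\sigma_k$ |
| $Z_k$ | $-1$ | $-G_{kl}$ | $P[k]=P[k+1]=\sigma_k$ | $\xi_k+t_kTu_{k+1}$ | $\sigma_k$ |
| $V_k$ | $-1+\sigma_k$ | $\sigma_k-G_{kl}$ | $P[k]=2\sigma_k,\ P[k+1]=0$ | $\xi_k+Tu_*/6$ | $\sigma_k$ |
| $Y_k$ | $2M$ | $2M$ | $P[k]=4M,\ P[k+1]=M$ | $\xi_k+Tu_{k+1}$ | $1$ |

We have $|\nu_l|\le2\sigma_k$ in the first three rows and $|\nu_l|\le2M$ in the last. Write $\langle P,P^*\rangle=1+\gamma S$. The four values of $S$ are
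$$0,\qquad(1+t_kT)\sigma_k,\qquad(2+T/6)\sigma_k,\qquad(4+T)M.$$
In each case $0\le S\le5M$ and $S\ge a+1$. Put
$$R_P=(1+\gamma/2)(1+\eta\gamma\rho),\qquad p=\frac{R_PP}{1+\gamma S},\qquad\zeta=\frac{P^*}{R_P}.$$

**Step 3. The pairs $(p,\zeta)$ satisfy Lemma 2.1.**

The direction $\mathbf i$ is an $\ell_2$-summand, so $|P|\le1+\gamma a+C\gamma^2$ with $C$ depending only on $M,K,\delta$. Using $S\ge a+1$ and $\eta\le1/4$, we obtain $|p|\le1-\gamma/4+O(\gamma^2)$, with the same dependence. We choose $\gamma$ so that this gives $|p|\le1-\gamma/8$.

Each $P^*$ of index $k$ lies within $2T\omega\le\gamma/8$ of $\xi_k=\mathbf i+\delta(g_k^*+f_k^*)$. Hence (a) holds with $K_0=1+\varepsilon$ and $\theta=(1+\gamma/4)/(1+\gamma/2)$. The same estimate shows that
$$\mathbf i+s\mathbf j+v'\in O\qquad\big(s\in\mathbb R,\ v'\in\operatorname{span}\{f_1,h_1\},\ |v'|<\gamma/8\big).\tag{2.2}$$

Now let $P$ have index $k$, and let $P'$ be a different entry of the table, with index $l$ and associated $p',\zeta',\rho'$. Write $\langle P,P'^*\rangle=1+\gamma S'$. According to the type of $P'$, the number $S'$ is
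$$P[l],\qquad P[l]+t_lTP[l+1],\qquad P[l]+T(a+1)/6,\qquad P[l]+TP[l+1].$$
In particular $S'\ge-3$, so $\langle p,\zeta'\rangle\ge0$. A direct calculation gives
$$1-\langle p,\zeta'\rangle=\frac{\gamma(1+\eta\gamma\rho)}{(1+\gamma S)(1+\eta\gamma\rho')}\,\Delta,\qquad\Delta=S-S'+\eta'(\rho'-\rho),$$
where $\eta'=\eta(1+\gamma S)/(1+\eta\gamma\rho)\in[\eta/2,2\eta]$. The factor in front of $\Delta$ is at least $\gamma/4$. There are four cases.

1. *$P=Y_k$.* If $l=k$, then $S-S'\ge\mu TM$. If $l\ne k$, then $S'\le3M$. Thus $\Delta\ge48\eta-2\eta$.

2. *$P'=Y_l$ and $P$ is of another type.* Then $S\ge0$ and $S'\le3\sigma$. Thus $\Delta\ge-3\sigma+\eta(1-\sigma)/2\ge\eta/4$.

3. *$P=X_k$, $l=k-1$, and $P'\ne Y_l$.* Then $S-S'\ge0$. Thus $\Delta\ge\eta\sigma/(2kl)$.

4. *All remaining pairs.* The table gives $S-S'\ge\mu T\sigma_k/6$ if $l\in\{k,k+1\}$, and $S-S'\ge G_{kl}+\sigma_k/2$ otherwise. In both situations $S-S'\ge4\eta(G_{kl}+\sigma_k)$. Thus $\Delta\ge\frac\eta2(G_{kl}+\sigma_k+\sigma_l)$.

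For the first three types,
$$p=(1+\gamma/2)\big[(1-\gamma)\mathbf i-\gamma\mathbf j/\omega+\gamma g_k/\delta\big]+O(1/k).$$
So in cases 3 and 4 we have $|p-p'|^2=O(G_{kl}+k^{-2}+l^{-2})$, and in case 3 this is $O(1/(kl))$. In cases 1 and 2 we use $|p-p'|\le2$. It follows that $\Delta\ge c(|p-p'|^2+l^{-2})$ for one constant $c>0$. This proves (b).

Equip $\mathcal X$ with the norm of Lemma 2.1. Then (ii) holds, $Jv=v$ at the points (2.2), and
$$J^{-1}P^*=\frac{R_P^2}{1+\gamma S}P,\qquad\|P^*\|=R_P.$$
Write $\hat x_k,\hat z_k,\hat v_k,\hat y_k$ for these four points. The first three have the same norm $R_k$. Moreover $\hat x_k=R_k^2X_k$, and $\hat y_k=\lambda Y_k$ with $\lambda\in[1/2,2]$ independent of $k$.

**Step 4. The function $\psi$.**

Define points of $\mathbb R^4$ by
$$\bar y=\mathbf i+\frac{\vartheta\tau-2\gamma}{\omega^2}u_0,\qquad\bar x_n=\bar y-r_n\kappa_nu_0\ \ (n<m),$$
$$\bar x_m=\mathbf i-\frac{2\gamma}{\omega^2}u_0,\qquad y^\circ=\bar x_m+r_m\kappa_mu_1.$$
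Our choices give $\bar x_0=x_0$ and $\bar x_{n+1}=\bar x_n+\frac{b_n}2(\bar y-\bar x_n)$ for $n<m$. The segments $[x_0,\bar y]$ and $[\bar x_m,y^\circ]$ consist of points (2.2), because $\omega^2>8M$. Also
$$\langle\bar y,u_k\rangle=\vartheta\tau-2\gamma\ \ (k\ge0),\qquad\langle y^\circ,u_0\rangle=q\tau-2\gamma,\qquad\langle y^\circ,u_1\rangle=\tau-2\gamma,$$
and $\langle y^\circ,u_k\rangle\ge q\tau-2\gamma$ for all $k$. All these numbers are nonnegative.

Let $\psi$ be the supremum of $0$ and the affine functions
$$\begin{aligned}
L_m(v)&=\kappa_m(\tau-\langle v,u_1\rangle),\\
L_n(v)&=L_m(\bar y)+\kappa_n\langle\bar y-v,u_0\rangle&&(n<m),\\
B_k(v)&=(T/r)(\lambda M\gamma-\langle v,u_k\rangle)&&(k\ge1),\\
B_*(v)&=\kappa_*(\gamma-\langle v,u_*\rangle),
\end{aligned}$$
where $\kappa_*>0$ is chosen below. The function $\psi$ is convex and Lipschitz. We determine the active pieces at the relevant points.

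*At $\bar y$ and $y^\circ$.* Here $B_*\le0$ and $B_k\le2\gamma\kappa_m$, while $L_m\ge2\gamma\kappa_m$. At $\bar y$ all of $L_0,\dots,L_m$ agree, so all are active. At $y^\circ$, for $n<m$,
$$L_n(y^\circ)-L_m(y^\circ)=\tau\big[\kappa_m(1-\vartheta)-\kappa_n(q-\vartheta)\big]\le0.$$
So $L_m$ is active at $y^\circ$.

*At $\hat y_k$.* Both $\langle\hat y_k,u_0\rangle$ and $\langle\hat y_k,u_1\rangle$ are at least $M\gamma\ge\tau$. Since $\kappa_n\ge\kappa_m$, all $L_n$ are nonpositive. The table gives $B_*\le0$, $B_l\le0$ for all $l$, and $B_{k+1}=0$. Thus $\psi(\hat y_k)=0=\min\psi$, and $\partial\psi(\hat y_k)$ contains the segment from $0$ to $-(T/r)u_{k+1}$.

*At $\hat v_k$.* Here $\langle\hat v_k,u_*\rangle\le2\gamma\sigma_k\le\gamma/2$. The other pieces are uniformly bounded on the bounded set $\{\hat v_k\}$. So we can fix $\kappa_*$ large enough that $B_*$ is active at every $\hat v_k$.

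With $A=\partial\psi$ and $r_*=T/(6\kappa_*)$, we conclude that
$$Q^A_{r_n}\bar x_n=\bar y\ \ (n<m),\qquad Q^A_{r_m}\bar x_m=y^\circ,\qquad Q^A_s\hat x_k=\hat y_k\ \ (s\ge r),\qquad Q^A_{r_*}\hat x_k=\hat v_k.$$

**Step 5. The orbit.**

For $n\le m$ and for $n\in I$ take $e_n=x_n$. Then
$$Jz_n=(1-b_n)Jx_n+b_nJy_n,\qquad H_n=\{v:\varphi(v,z_n)\le\varphi(v,x_n)\}.$$

Suppose $n<m$ and $x_n=\bar x_n$. If $b_n=0$, then $x_{n+1}=x_n=\bar x_{n+1}$. Otherwise the midpoint of $x_n$ and $z_n$ is $\bar x_{n+1}$, and $H_n=\{v:\langle v-\bar x_{n+1},u_0\rangle\ge0\}$. By Lemma 1.2(ii), $\bar x_{n+1}=Q_{H_n}x_0$. This point lies in $W_n$, so $x_{n+1}=\bar x_{n+1}$.

At $n=m$, the identity $b_m\tau/2=2\gamma$ gives
$$H_m=\{v:\langle v,u_1\rangle\ge0\},\qquad W_m=\{v:\langle v,u_0\rangle\ge-2\gamma\}.$$
For every $k$ we have $J\hat x_k-Jx_0=u_k$ and $\langle\hat x_k,u_k\rangle=0$. Hence
$$\hat x_k=Q_{\{v:\langle v,u_k\rangle\ge0\}}x_0.\tag{2.3}$$
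Since $\langle\hat x_1,u_0\rangle=-R_1^2\gamma(1+\sigma)\ge-2\gamma$, we obtain $x_{m+1}=\hat x_1$.

Suppose $n=n_k$ and $x_n=\hat x_k$. Then $y_n=\hat y_k$ and $z_n=\hat z_k$. Because $\|\hat z_k\|=\|\hat x_k\|$,
$$H_n=\{v:\langle v,u_{k+1}\rangle\ge0\},\qquad W_n=\{v:\langle v,u_k\rangle\ge0\}.$$
As $X_{k+1}[k]=0$, the point $\hat x_{k+1}$ lies in $W_n$. By (2.3), $x_{n+1}=\hat x_{k+1}$.

It remains to treat $n>m$ with $n\notin I$, which does not occur in case (i). If $x_n=\hat x_k$, redefine
$$r_n=r_*,\qquad\beta_n=1-\sigma_k,\qquad e_n=0.$$
Then $y_n=\hat v_k$, so $\|z_n\|\le(1-c_n)R_k$ and $\langle x_n,Jz_n\rangle=R_k^2(1-c_n-b_nT\gamma\sigma_k/6)$. Since $b_n\sigma_k\le c_n\le1/2$,
$$\varphi(x_n,z_n)\le R_k^2(c_n^2+c_n/3)\le c_nR_k^2=c_n\varphi(x_n,e_n).$$
Thus $x_n\in H_n$, and $x_{n+1}=x_n$.

The resulting data are admissible, and $x_n$ runs through $\hat x_1,\hat x_2,\dots$, repeating each point finitely often. Hence
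$$x_n\rightharpoonup x_\infty=(1+\gamma/2)^2\big[(1-\gamma)\mathbf i-\gamma\mathbf j/\omega\big].$$
We have $\langle x_\infty,u_1\rangle<0$, so $\psi(x_\infty)\ge L_m(x_\infty)>0=\min\psi$. Finally $\langle\hat x_k-x_\infty,g_k^*\rangle\ge\gamma/\delta$, so no subsequence converges in norm. □

We now show that the restriction $\limsup\alpha_n>0$ in Theorem 2.1 is necessary. The next proof represents $W_n$ as an average of earlier cuts. Its double sum is the classical one of Debrunner and Flor [12].

**Lemma 2.2** *Let $E$ be smooth and uniformly convex, and let the data be admissible. Then (2.1) is well defined, its sequences are bounded, and $x_n-z_n\to0$. If also $x_n-y_n\to0$, then $x_n\to Q_{A^{-1}0}x_0$.*

**Proof** There are three steps.

**Step 1. Basic estimates.**

Put $v_n=(Jx_n-Jy_n)/r_n\in Ay_n$. In the inequality defining $H_n$, the right side minus the left side is affine in $v$, with linear part $-2b_nr_nv_n$. By convexity of the squared dual norm, its value at $y_n$ is at least $b_n\varphi(y_n,x_n)$. So either $H_n=E$, or
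$$H_n=\{\ell_n\ge0\},\qquad\ell_n(v)=\langle y_n-v,v_n\rangle+s_n,\qquad s_n>0.\tag{2.4}$$
Monotonicity gives $A^{-1}0\subset H_n$. Induction with Lemma 1.2(ii) gives $A^{-1}0\subset W_n$, so the scheme is well defined. Since $x_n=Q_{W_n}x_0$,
$$\varphi(v,x_n)\le\varphi(v,x_0)-\varphi(x_n,x_0)\qquad(v\in W_n).\tag{2.5}$$
Thus $\varphi(x_n,x_0)$ increases to a limit $L\le\varphi(Q_{A^{-1}0}x_0,x_0)$, and $\varphi(x_{n+1},x_n)\to0$. The sequences $x_n,y_n,z_n,v_n$ are bounded, by (2.5) and Lemma 1.2(iii). From $x_{n+1}\in H_n$ and $c_n\to0$ we get $\varphi(x_{n+1},z_n)\to0$. Hence $x_n-z_n\to0$.

**Step 2. If $x_n-y_n\to0$, then $\{x_n\}$ has a norm-convergent subsequence.**

We may assume that $d_n=Jx_n-Jx_0$ is nonzero for large $n$, since otherwise $x_n\equiv x_0$. The multiplier rule for the affine constraints defining $x_{n+1}$ gives $\lambda_n,\lambda_n'\ge0$ with
$$\langle v-x_{n+1},d_{n+1}\rangle=\lambda_n\langle v-x_n,d_n\rangle+\lambda_n'\ell_n(v)\qquad(v\in E).$$
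The last term is absent if $H_n=E$. By induction, for large $n$ there are $\Lambda_n>0$ and probability vectors $\pi_n$, supported on indices $j<n$ satisfying (2.4), such that
$$a_n(v):=\Lambda_n^{-1}\langle v-x_n,d_n\rangle=\sum_j\pi_n(j)\ell_j(v),\qquad\pi_{n+1}=(1-\theta_n)\pi_n+\theta_n\mathbf 1_{\{n\}},$$
with $\theta_n\in[0,1]$. Put $\bar y_n=\sum_j\pi_n(j)y_j$ and $\bar v_n=\sum_j\pi_n(j)v_j$, so that $d_n=-\Lambda_n\bar v_n$. By monotonicity,
$$a_n(\bar y_k)+a_k(\bar y_n)=\sum_{i,j}\pi_n(i)\pi_k(j)\big[\langle y_i-y_j,v_i-v_j\rangle+s_i+s_j\big]\ge0.\tag{2.6}$$

Suppose $\sum\theta_n=\infty$. Then $\pi_n(j)\to0$ for each $j$. Since $\varphi(y_j,x_0)\to L$, convexity gives $\limsup\varphi(\bar y_n,x_0)\le L$. By (2.6), $\bar y_n\in W_n$, and for every pair $k,n$ one of $\bar y_k,\bar y_n$ lies in $W_k\cap W_n$. By (2.5) and Lemma 1.2(i), the distances from this point to $x_k$ and to $x_n$ tend to zero as $k,n\to\infty$. So $\{x_n\}$ is Cauchy.

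Suppose $\sum\theta_n<\infty$. Then $\bar v_n$ converges in norm, and $\liminf_n\pi_n(j)>0$ for some $j$. Taking $k=n$ in (2.6) gives
$$\langle x_n-\bar y_n,\bar v_n\rangle=a_n(\bar y_n)\ge\pi_n(j)s_j.$$
Hence $\lim\bar v_n\ne0$, and $\{\Lambda_n\}$ is bounded. A subsequence of $\{d_n\}$ therefore converges in norm, and so does the corresponding subsequence of $x_n=J^{-1}(Jx_0+d_n)$.

**Step 3. Identification of the limit.**

Let $x_{n_i}\to x$. Then $y_{n_i}\to x$, and $v_{n_i}\rightharpoonup0$ by Lemma 1.1. Passing to the limit in the monotonicity inequality and using maximality, we get $0\in Ax$. Since $\varphi(x,x_0)=L$, it follows that $x=Q_{A^{-1}0}x_0$. Now (2.5) gives $\varphi(x,x_n)\to0$. □

**Theorem 2.2** *Let $E$ be smooth and uniformly convex, let the data be admissible, and let $\limsup\alpha_n<1$. Then the sequence (2.1) converges strongly to $Q_{A^{-1}0}x_0$ under either of the following conditions:*

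(i) *$\alpha_n\to0$;*

(ii) *for some $p\in A^{-1}0$, the function $\langle p,J\,\cdot\rangle$ is uniformly continuous on bounded sets.*

**Proof** By Lemma 2.2 it suffices to prove $x_n-y_n\to0$.

Under (i), $Jz_n-Jy_n\to0$. Hence $z_n-y_n\to0$ by Lemma 1.1.

Under (ii), $x_n-z_n\to0$ gives $\langle p,Jz_n-Jx_n\rangle\to0$. It also gives
$$\langle x_n,Jz_n-Jx_n\rangle=\|z_n\|^2-\|x_n\|^2+\langle x_n-z_n,Jz_n\rangle\to0.$$
We have $Jz_n-Jx_n=b_n(Jy_n-Jx_n)+o(1)$ and $\liminf b_n>0$. By monotonicity of $A$,
$$\varphi(y_n,x_n)\le2\langle y_n-x_n,Jy_n-Jx_n\rangle\le2\langle p-x_n,Jy_n-Jx_n\rangle\to0.\qquad\square$$

**Remark 2.1** Condition (ii) holds if $J$ is weakly sequentially continuous, by a subsequence argument. It also holds if the norm is uniformly Gâteaux differentiable; the use of this property for resolvents follows [13]. Theorem 2.1 shows that $C^\infty$ smoothness cannot replace it.

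**Remark 2.2** The second scheme of [7] replaces $\alpha_nJx_n$ in (2.1) by $\alpha_nJx_0$. It also replaces the right side in $H_n$ by $\alpha_n\varphi(v,x_0)+b_n\varphi(v,x_n)+c_n\varphi(v,e_n)$. When $\alpha_n\to0$, formula (2.4) and the limits $x_n-z_n\to0$ and $Jz_n-Jy_n\to0$ hold as before. The same proof therefore gives [7, Theorem 2.2] without any weak continuity assumption.

Combining the two theorems gives the threshold. Recall that a space is superreflexive if it has an equivalent uniformly convex norm.

**Theorem 2.3** *Let $\limsup\alpha_n<1$, and let $\mathcal X$ be any infinite-dimensional superreflexive space. The following are equivalent.*

(a) *$\alpha_n\to0$.*

(b) *In every smooth uniformly convex space, (2.1) converges strongly to $Q_{A^{-1}0}x_0$ for every maximal monotone $A$ with a zero, every $x_0$ and all admissible data.*

(c) *For every equivalent uniformly convex, Fréchet differentiable norm on $\mathcal X$, every Lipschitz convex $\psi$ attaining its minimum, every $x_0$ and all admissible data, some weak cluster point of (2.1) with $A=\partial\psi$ minimizes $\psi$.*

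**Proof** Theorem 2.2 gives (a)⇒(b), and (b)⇒(c) is clear. For (c)⇒(a), take a closed subspace $\mathcal Y\subset\mathcal X$ of codimension four. It has an equivalent norm that is both uniformly convex and uniformly smooth [10, Chapter IV], and $\mathcal X$ is isomorphic to $\mathbb R^4\oplus_2\mathcal Y$. If (a) fails, Theorem 2.1 contradicts (c). □

**Remark 2.3** The norm in Theorem 2.1 depends on the parameter sequences. When $\liminf\alpha_n=0<\limsup\alpha_n$, the construction uses errors and two values of $r_n$. We do not decide whether failure in that case is also possible without errors and with constant $r_n$.
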